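# The exact minimax size of distribution-free confidence sets for a changepoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal $p$-values give confidence sets for a changepoint that are valid at every sample size and for all distributions. Bhattacharyya and Ramdas (2025) studied the first such method, MCP, and stated that its set has size $o(n)$. Later methods attain the optimal order, up to unspecified constants, when a suitable score function is supplied. In this work, we determine the minimax expected size, with its constant, when both distributions are unknown. Over all pairs at Kolmogorov distance at least $\Delta\to0$, it is $(\kappa_\alpha+o(1))/\Delta^2$ whenever $n\Delta^2\to\infty$. The constant is explicit, and $\kappa_{0.05}\approx3.03$. For changes of $L^2$ size $\delta$ between nearly uniform $d$-cell histograms, it is $(4\kappa_\alpha+o(1))\{\delta^{-2}+d/(\nu\delta^4)\}$, where $\nu$ is an effective sample size. The second term is the exact cost of not knowing the distributions. Both results rest on a new conformal algorithm, which satisfies an oracle inequality with leading constant one, uniformly over distributions. For any fixed change, its size is almost surely bounded. We also show that the expected size of the MCP set has exact order $\sqrt n$, and that the $n^{1/4}$ rate stated for the MCP estimator is incorrect.

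## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent and real valued, with law $R$ up to an unknown time $\tau$ and law $Q\ne R$ afterwards. To localize the change is to report a set of times that contains $\tau$ with prescribed probability. The problem is distribution-free when this must hold with no knowledge of $R$ and $Q$.

Coverage alone says little, since one could report every time. The main theorem of Bhattacharyya and Ramdas (2025, Theorem 6), henceforth BR, concerns the size of the MCP set of Dandapanthula and Ramdas (2025). It takes $\tau=\lfloor cn\rfloor$ and a fixed pair $(R,Q)$ satisfying density, quantile and moment conditions. It states that, almost surely, the set has size $o(n)$ and the associated estimator is eventually within $n^{1/4}$ of $\tau$. This leaves open how small a valid set can be, and how the answer depends on the strength and complexity of the change.

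We answer these questions with matching upper and lower bounds. The distributions may vary with $n$, so the guarantees are uniform over nonparametric classes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and identify a law on $\mathbb R$ with its CDF. The Hellinger distance is given by $H^2(R,Q)=\int(\sqrt{dR}-\sqrt{dQ})^2$. Thus $\|R-Q\|_\infty\le \mathrm{TV}\le H\le\sqrt2$, and $H^2$ is subadditive over products. For a finite partition $\Pi$, the vector of cell probabilities is $R_\Pi$. The level $\alpha\in(0,1)$ is fixed. For a random variable $Y\ge0$ with quantile function $F_Y^{-1}$, put
$$\mu_\alpha(Y)=\int_0^{1-\alpha}F_Y^{-1}(u)\,du .$$
We write $x\sim y$ for $x/y\to1$, and usually suppress the index $n$.

### 1.1 Distribution-free change localization

Let $\mathcal H_{0,t}$ be the following hypothesis.

**Assumption 1 (Exchangeable segments).** The vectors $(X_1,\dots,X_t)$ and $(X_{t+1},\dots,X_n)$ are independent, and each is exchangeable.

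A possibly randomized set $\mathcal C\subseteq[n-1]$ is a *distribution-free confidence set* if $\mathbb P(t\in\mathcal C)\ge1-\alpha$ for every $t$ and every law in $\mathcal H_{0,t}$. We study its size in the following model.

**Assumption 2 (Triangular array).** The entries of row $n$ are independent, with law $R=R_n$ up to time $\tau=\tau_n$ and law $Q=Q_n\neq R_n$ afterwards. The dependence between rows is arbitrary.

### 1.2 Related Works

**Conformal localization.** Hore and Ramdas (2026a) introduced the permutation method CONCH. They proved that its relative size vanishes when the likelihood ratio is consistently estimated from auxiliary data. Peng et al. (2026) studied rank scores for it.

The closest work is Hore and Ramdas (2026b). They obtain size $O_P(1\vee\mathrm{SNR}^{-2})$, allowing local alternatives, where SNR is the signal-to-noise ratio of a score trained on an independent dataset. With known densities, they match a lower bound in order. Our results need no auxiliary data and identify the constant. Saha and Ramdas (2026) treat localization after a sequential alarm.

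**Nonparametric localization.** Dümbgen (1991) gave estimators with $O_P(1)$ error and asymptotically valid bootstrap regions. Ritov (1990) constructed an efficient point estimator for a change shrinking along an unknown regular one-parameter family. For Kolmogorov separation $\Delta$, Madrid Padilla et al. (2021) proved an estimation error $O(\Delta^{-2}\log n)$ and a lower bound of order $\Delta^{-2}$. Verzelen et al. (2023) gave rate-optimal intervals for mean changes.

**Known distributions.** Siegmund (1988) compared likelihood and Bayesian confidence sets by expected size. Our benchmark combines that classical theory with an identity of Pratt (1961). Its statistic is a two-sided Shiryaev–Roberts sum. Vovk (2021) uses a conformal Shiryaev–Roberts statistic for detection.

**Testing with learned distributions.** The order $\delta^{-2}+d/(n\delta^4)$ appears as a sample complexity in likelihood-free testing (Gerber and Polyanskiy, 2024). Our mixing of two estimated laws follows the idea of the robust Hellinger tests of Le Cam and Birgé. Geometric quantization of likelihood ratios is also a known device (see Pensia, Jog and Loh, 2024).

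### 1.3 Our Contributions

- **The rate of MCP.** For every fixed $R\ne Q$, its expected size has order $\sqrt n$, and no score function improves this order. We prove the two consistency statements of BR without their regularity conditions, and disprove the $n^{1/4}$ rate (Theorem 1).
- **A uniform oracle inequality.** A new algorithm matches, up to a factor $1+o(1)$, an oracle that knows $R$ and $Q$ on any interval partition carrying enough signal (Theorem 4). In the setting of BR, it replaces $o(n)$ by $O(1)$ and $n^{1/4}$ by $O(\log n)$, both almost surely.
- **The exact minimax size** over all pairs separated in Kolmogorov distance, down to the detection boundary (Theorem 6).
- **The exact cost of unknown distributions** for histogram changes, including those too complex for the known-law size to be attainable (Theorem 7).

**Structure of the paper.** Section 2 analyses MCP. Section 3 presents the new algorithm, and Section 4 the minimax results. All proofs are in Appendix A.

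## 2. Conformal $p$-values under distribution change and the rate of MCP

With independent $\theta_i\sim U(0,1)$, the sequential conformal $p$-values are
$$p_i=\frac{\#\{j\le i:X_j<X_i\}+\theta_i\,\#\{j\le i:X_j=X_i\}}{i}.$$

**Fact 2.1 (Vovk, Gammerman and Shafer, 2005).** For exchangeable data, the $p_i$ are i.i.d. $U(0,1)$. This remains true if, at step $i$, the observations are replaced by scores computed with a function that depends on the multiset $\{X_1,\dots,X_i\}$.

For each candidate $t$, MCP computes these $p$-values forwards on $X_1,\dots,X_t$ and backwards on $X_n,\dots,X_{t+1}$. The scores on one side may also depend on the data on the other side. Let $W_t^{(0)}$ and $W_t^{(1)}$ be the two Kolmogorov–Smirnov statistics against $U(0,1)$, scaled by $\sqrt t$ and $\sqrt{n-t}$. Let $F_t$ and $F_{n-t}$ be their null CDFs. Then
$$p_t^{\rm MCP}=\min\{1,\ 2-2F_t(W_t^{(0)}),\ 2-2F_{n-t}(W_t^{(1)})\}.$$
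The set is $\mathcal C^{\rm MCP}=\{t:p_t^{\rm MCP}>\alpha\}$, and $\hat\tau^{\rm MCP}$ is any maximizer of $p_t^{\rm MCP}$. Reversing the direction of the ranks reflects the $p$-values and leaves both statistics unchanged.

**Theorem 1.** *Let Assumption 2 hold with fixed $R\ne Q$ and $\tau=\lfloor cn\rfloor$, where $c\in(0,1)$.*

1. *For every choice of score functions, $\liminf n^{-1/2}\,\mathbb E|\mathcal C^{\rm MCP}|>0$.*
2. *For the identity score, $\mathbb E|\mathcal C^{\rm MCP}|=O(\sqrt n)$. Almost surely, $\mathcal C^{\rm MCP}$ and $\hat\tau^{\rm MCP}$ lie within $O(\sqrt{n\log n})$ of $\tau$.*
3. *For the identity score, if $R$ is continuous and $Q\ll R$, then for every $K>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(|\hat\tau^{\rm MCP}-\tau|>K\sqrt n\big)>0 .$$

The reason is that $j$ post-change $p$-values move an empirical count by at most $j$, while the pre-change $p$-values already contribute noise of order $\sqrt n$.

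Part 3 applies to $R=N(0,1)$ and $Q=N(1,1)$, which satisfy the assumptions of BR. Their $n^{1/4}$ claim therefore fails. It was derived from their Theorem 4, which asserts that the empirical CDF of the first $\lfloor cn+n^{1/4}\rfloor$ $p$-values stays away from the uniform CDF. In fact it converges to the uniform CDF, because all but $O(n^{1/4})$ of those $p$-values are i.i.d. uniform.

By part 1, a set of smaller order requires a different algorithm.

## 3. The window conformal $p$-value (WCP) algorithm: Description and Theoretical Properties

We first define the benchmark for known distributions.

**Definition 2 (Known-law size).** Let $(Z_i)_{i\in\mathbb Z}$ be independent, with law $R$ for $i\le0$ and law $Q$ for $i\ge1$. Let $r,q$ be densities with respect to $R+Q$. Put $L_0=1$ and, for $j\ge1$,
$$L_j=\prod_{i=1}^j\frac rq(Z_i),\qquad L_{-j}=\prod_{i=1}^j\frac qr(Z_{1-i}).$$
Set $T_J=\sum_{|j|\le J}L_j$ and $T=T_\infty$, and define $\ell_\alpha(R,Q)=\mu_\alpha(T)$.

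With $K_0,K_1$ the modified Bessel functions of the second kind, define
$$\kappa_\alpha=e^{-x}K_0(x),\qquad\text{where }x>0\text{ solves }xe^{-x}K_1(x)=1-\alpha .$$
The next proposition is classical in substance. We prove it in the uniform form that we need.

**Proposition 3.** *Write $H=H(R,Q)>0$.*

1. *$H^2\ell_\alpha(R,Q)$ lies between two positive constants depending only on $\alpha$.*
2. *If $Q\ll R$ and $\|dQ/dR-1\|_\infty\to0$, then $\ell_\alpha(R,Q)\sim\kappa_\alpha/H^2$.*
3. *Let $I$ be a set of consecutive candidates with $|I|H^2\to\infty$. Suppose that $\mathcal C$, which may use $R$ and $Q$, has coverage $1-\alpha$ for this pair at each $\tau\in I$. Then*
$$\frac1{|I|}\sum_{\tau\in I}\mathbb E_\tau|\mathcal C|\ge(1-o(1))\,\ell_\alpha(R,Q).$$

Our algorithm treats the window around a candidate as a single observation. It scores this window by an estimate of $T$. It then ranks the score among artificial windows, each made by joining an early block to a late block. As in split conformal inference, the score is learned on a separate part of the sequence.

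> **Algorithm 1 (WCP).** *Input:* $X_1,\dots,X_n$ and an integer $1\le N\le n/8$.
>
> 1. **Partition.** Let $\hat R,\hat Q$ be the empirical laws of the first $N$ and the last $N$ observations, called the training data. Among finite partitions of $\mathbb R$ into intervals, choose $\hat\Pi$ to maximize
> $$H^2(\hat R_\Pi,\hat Q_\Pi)-|\Pi|(\log n)^2/N .$$
> Put $\hat r=\hat R_{\hat\Pi}$ and $\hat q=\hat Q_{\hat\Pi}$.
> 2. **Parameters.** With $\gamma=1/\log n$, put $a=(1-\gamma)\hat r+\gamma\hat q$ and $b=(1-\gamma)\hat q+\gamma\hat r$. Let $h=H(a,b)$, $M=\lceil64h^{-2}\log n\rceil$ and $B=\lfloor N/M\rfloor$. If $h=0$ or $B=0$, return $[n-1]$ and $\lfloor n/2\rfloor$.
> 3. **Score.** Let $w$ be the step function equal to $a/b$ on each cell. For $z=(z_{1-M},\dots,z_M)$, put
> $$S(z)=1+\sum_{j=1}^M\prod_{i=1}^jw(z_i)+\sum_{j=1}^M\prod_{i=1}^jw(z_{1-i})^{-1}.$$
> 4. **Calibration.** For $i\in[B]$, join the $i$th block of $M$ observations in $(N,2N]$ to the $i$th such block in $(n-2N,n-N]$. Let $S_i^*$ be the score of this window.
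> 5. **Interior candidates.** Draw $\theta\sim U(0,1)$. For $3N<t<n-3N$, put $S_t=S(X_{t-M+1},\dots,X_{t+M})$ and
> $$p_t^{\rm W}=\frac{\#\{i:S_i^*>S_t\}+\theta\,(1+\#\{i:S_i^*=S_t\})}{B+1}.$$
> 6. **Edge candidates.** Let $V_0$ be the product of $w(X_i)$ over $(3N,3N+M]$. Let $V_1,\dots,V_B$ be the same products over $B$ disjoint blocks of length $M$ in $(n-4N,n-3N]$. For every remaining $t$, put
> $$p_t^{\rm W}=\frac{1+\#\{i\ge1:V_i\ge V_0\}}{B+1}.$$
>
> *Output:* $\mathcal C^{\rm W}=\{t:p_t^{\rm W}>\alpha\}$, and an interior candidate $\hat\tau$ maximizing $\Lambda_t=\prod_{i\le t}w(X_i)$.

Every cell of $\hat\Pi$ contains a training point, since an empty cell could be merged with a neighbour. Hence $0<w<\infty$. Step 1 is solved by dynamic programming in $O(N^2)$ operations, and no resampling is needed.

**Theorem 4.** *The set $\mathcal C^{\rm W}$ is a distribution-free confidence set for all $n$ and $N$. Suppose further that Assumption 2 holds with $4N\le\tau\le n-4N$. Let $\Pi=\Pi_n$ be any interval partitions such that $H_\Pi=H(R_\Pi,Q_\Pi)$ satisfies*
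$$\frac{NH_\Pi^2}{|\Pi|\log^2n}\to\infty. \tag{1}$$
*Then the following hold for large $n$.*

1. $\mathbb E|\mathcal C^{\rm W}|\le(1+o(1))\,\ell_\alpha(R_\Pi,Q_\Pi)$.
2. *With probability $1-O(n^{-3})$, we have $|\mathcal C^{\rm W}|\le C_\alpha/H_\Pi^2$, and $\mathcal C^{\rm W}$ lies within $33H_\Pi^{-2}\log n$ of $\tau$.*
3. *For all $j\ge1$, $\mathbb P(|\hat\tau-\tau|\ge j)\le2e^{-jH_\Pi^2/5}+n^{-3}$.*

Since the sequences are arbitrary, part 1 is a uniform statement. For each $\varepsilon>0$ there is a constant $C(\alpha,\varepsilon)$ such that, for all $R,Q,\Pi$ and all such $\tau$,
$$NH_\Pi^2\ge C(\alpha,\varepsilon)\,|\Pi|\log^2n\quad\Longrightarrow\quad\mathbb E|\mathcal C^{\rm W}|\le(1+\varepsilon)\,\ell_\alpha(R_\Pi,Q_\Pi).$$

The algorithm never evaluates $\ell_\alpha$. The proof shows that refining $\hat\Pi$ by any competitor $\Pi$ adds little Hellinger distance. This makes $\hat\Pi$ almost sufficient for the common refinement, and hence almost as good as $\Pi$.

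**Corollary 5.**

1. *In the setting of Theorem 1, take $N=\lfloor n/\log n\rfloor$. Then $|\mathcal C^{\rm W}|=O(1)$ and $|\hat\tau-\tau|=O(\log n)$ almost surely. Also $\hat\tau-\tau=O_P(1)$.*
2. *Let Assumption 2 hold with $4N\le\tau\le n-4N$. Suppose that $dQ/d(R+Q)$ is monotone on each of $K$ intervals partitioning $\mathbb R$, and that $NH^2(R,Q)/(K\log^3n)\to\infty$. Then $\mathbb E|\mathcal C^{\rm W}|\le(1+o(1))\,\ell_\alpha(R,Q)$.*

Part 2 holds uniformly over Gaussian, exponential and Cauchy pairs. It also covers sparse changes from $N(0,1)$ to $(1-\epsilon)N(0,1)+\epsilon N(m,1)$. By Proposition 3, its leading constant is optimal.

## 4. The exact minimax size

Fix $c\in(0,1/2)$. For a class $\mathcal F$ of pairs, define
$$\mathsf S_n(\mathcal F)=\inf_{\mathcal C}\ \sup_{(R,Q)\in\mathcal F}\ \max_{cn\le\tau\le(1-c)n}\mathbb E|\mathcal C|,$$
where the infimum is over distribution-free confidence sets.

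**Arbitrary changes.** Let $\mathcal K(\Delta)$ consist of all pairs with $\|R-Q\|_\infty\ge\Delta$.

**Theorem 6.** *If $\Delta\to0$ and $n\Delta^2\to\infty$, then*
$$\mathsf S_n(\mathcal K(\Delta))\sim\frac{\kappa_\alpha}{\Delta^2}.$$
*If $n\Delta^2/\log^2n\to\infty$, then Algorithm 1 with $N=\lfloor cn/4\rfloor$ attains this value without knowing $\Delta$. If instead $n\Delta^2=O(1)$, then $\mathsf S_n(\mathcal K(\Delta))$ has order $n$.*

**Changes that are hard to learn.** Divide $[0,1]$ into $d$ equal cells. Let $\mathcal G(d,\delta,\eta)$ consist of the pairs whose densities $r,q$ are constant on each cell and satisfy
$$\|r-1\|_\infty\le\eta,\qquad\|q-1\|_\infty\le\eta,\qquad\|q-r\|_2\ge\delta .$$

**Theorem 7.** *Put $\nu=c(1-c)n$ and*
$$D_n=\frac1{\delta^2}+\frac d{\nu\delta^4}.$$
*If $d\to\infty$, $\delta\log n\le\eta\to0$ and $D_n=o(n/\log^3n)$, then*
$$\mathsf S_n(\mathcal G(d,\delta,\eta))\sim4\kappa_\alpha D_n .$$

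By Proposition 3, the largest known-law size in this class is asymptotic to $4\kappa_\alpha/\delta^2$. Not knowing the laws therefore multiplies the size by exactly $1+d/(\nu\delta^2)$. For example, with $\delta=n^{-1/4}$ and $d\sim n^{3/4}$, the order rises from $n^{1/2}$ to $n^{3/4}$. In particular, the factor $|\Pi|$ in (1) is necessary.

For the lower bound, we give $R$ and $Q$ independent Dirichlet priors whose concentrations are proportional to the segment lengths. Near the change, the data then behave like independent draws from the two posterior means, and the known-law bound applies to that pair. For the upper bound, we run Algorithm 1 on a short stretch, with a score learned from all the other data.

## 5. Conclusion

The MCP set has expected size of order $\sqrt n$. Ranking whole windows keeps finite-sample coverage, gives bounded size for every fixed change, and leads to the exact minimax size in two nonparametric classes. In the second class, this size can exceed the known-law size by an arbitrarily large factor.

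We have not optimized the logarithms in Theorems 4 and 7, quantified the $o(1)$ terms, or studied numerical performance. The sets need not be intervals.

## Appendix A. Auxiliary Lemmas and Proofs of Results

Constants $C,c'>0$ may change from line to line. Besides the inequalities of Hoeffding, Bernstein and Ville and the usual invariance principles, we use four published results.

- **(F1)** (Massart, 1990.) The empirical CDF of $m$ i.i.d. draws satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2mx^2}$.
- **(F2)** (Relative Vapnik–Chervonenkis bounds; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) With probability $1-\beta$, the empirical law of $m$ i.i.d. draws satisfies, for all intervals $I$ and an absolute constant $C$,
$$\Big(\sqrt{\hat F(I)}-\sqrt{F(I)}\Big)^2\le \frac{C\log(2m/\beta)}{m}.$$
- **(F3)** (Klein and Rio, 2005.) Let $Z$ be a countable supremum of sums $\sum_if_i(X_i)$ of independent centred terms. Suppose the terms are bounded by $u$ and each sum has variance at most $V$. With probability $1-e^{-x}$,
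$$Z\le\mathbb EZ+\sqrt{2(V+2u\,\mathbb EZ)x}+3ux .$$
- **(F4)** (Dufresne, 1990.) For a standard Brownian motion $\mathbb W$, the integral $\int_0^\infty e^{2\mathbb W(u)-2u}du$ has the law of $1/(2E)$, where $E$ is standard exponential.

We begin with three observations. Write $H=H(R,Q)$.

First, let $P_j$ be the law of $(Z_i)$ when the change occurs after index $j$. Then $L_j$ is the density of the absolutely continuous part of $P_j$ with respect to $P_0$. By the Neyman–Pearson lemma,
$$\mu_\alpha(T_J)=\min\Big\{\sum_{|j|\le J}P_j\phi:\ 0\le\phi\le1,\ P_0\phi\ge1-\alpha\Big\}, \tag{2}$$
where $\phi$ is a function of the $2J$ central coordinates.

Second, $\sqrt{L_j}\,e^{|j|H^2/2}$ is a supermartingale in each direction. By Ville's inequality, with probability at least $1-2/x$ we have $L_j\le x^2e^{-|j|H^2}$ for all $j$. On that event,
$$H^2(T-T_J)\le2x^2e^{-JH^2}\qquad\text{for all }J\ge0. \tag{3}$$
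In particular, $H^2T$ is tight, uniformly over all pairs.

Third, $\mu_\alpha(Y)$ is jointly continuous in $\alpha\in(0,1)$ and in the law of $Y$. Indeed, under weak convergence the quantile functions converge almost everywhere, and boundedly away from $1$. Passing to weakly convergent subsequences and using (3) gives
$$\mu_{\alpha+o(1)}(T_J)=\ell_\alpha(R,Q)+o(H^{-2})\qquad\text{whenever }JH^2\to\infty. \tag{4}$$

**Lemma A.1.** *Along any sequence of pairs $R\neq Q$, the following hold.*

(a) *$c'\le H^2\ell_\alpha(R,Q)\le C$, with constants depending only on $\alpha$.*

(b) *$\ell_\alpha(R,Q)\le\ell_\alpha(R_\Pi,Q_\Pi)$ whenever $R_\Pi\neq Q_\Pi$.*

(c) *If $H(R,R')+H(Q,Q')=o(H)$, then $\ell_\alpha(R',Q')\sim\ell_\alpha(R,Q)$.*

(d) *If $H(R_\Pi,Q_\Pi)\sim H$, then $\ell_\alpha(R_\Pi,Q_\Pi)\sim\ell_\alpha(R,Q)$.*

*Proof.* (a) The upper bound follows from tightness. For the lower bound, take $J=\lfloor(1-\alpha)^2/(4H^2)\rfloor$ in (2). Each of the $2J+1$ terms is at least $1-\alpha-\sqrt JH\ge(1-\alpha)/2$.

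(b) Coarsening restricts the tests available in (2). Now let $J\to\infty$.

(c) On the central coordinates, the two versions of $P_j$ are within $\varepsilon=\sqrt{2J}\,\{H(R,R')+H(Q,Q')\}$ in total variation. Hence (2) gives
$$\mu_{\alpha+\varepsilon}(T_J')\le\mu_\alpha(T_J)+(2J+1)\varepsilon .$$
Let $JH^2\to\infty$ so slowly that $JH^2\varepsilon\to0$. Apply (4) and (a), and then exchange the two pairs.

(d) Let $H_I$ be the Hellinger distance between the two conditional laws on the cell $I$, taken as zero if either cell probability vanishes. Expanding the Hellinger affinity gives
$$H^2-H^2(R_\Pi,Q_\Pi)=\sum_I\sqrt{R(I)Q(I)}\,H_I^2 .$$
Form $R',Q'$ by keeping the cell probabilities and using, in each cell, the conditional law of the heavier measure for both. Then
$$H^2(R,R')+H^2(Q,Q')=\sum_I\min\{R(I),Q(I)\}H_I^2=o(H^2).$$
The likelihood ratio of $(R',Q')$ is that of $(R_\Pi,Q_\Pi)$, so (c) applies. ∎

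**Lemma A.2.** *Let $Y=(1/E_1+1/E_2)/2$, with $E_1,E_2$ independent standard exponentials. Then $\mu_\alpha(Y)=\kappa_\alpha$.*

*Suppose that $Q\ll R$, $\|dQ/dR-1\|_\infty\to0$, $\sigma\to0$, $H^2/\sigma^2\to\rho\in[0,1]$ and $J\sigma^2\to\infty$, where $J=\infty$ is allowed. Then $\sigma^2T_J$ converges in law to $Y/\rho$, read as $\infty$ when $\rho=0$.*

*Proof.* Under $R$, the variable $\xi=\sqrt{dQ/dR}-1$ has mean $-H^2/2$ and second moment $H^2$. So $\log(dQ/dR)=2\xi-(1+o(1))\xi^2$ has mean $-(2+o(1))H^2$ and variance $(4+o(1))H^2$, and it tends to zero uniformly. The same holds for $\log(dR/dQ)$ under $Q$.

By the invariance principle for triangular arrays, $\log L_{\lfloor u/\sigma^2\rfloor}$ converges on compact sets to $2\mathbb W(\rho u)-2\rho|u|$, with $\mathbb W$ two-sided. For $\rho=0$ this forces $\sigma^2T_J\to\infty$. For $\rho>0$, (3) controls the tails and (F4) identifies the limit.

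Conditioning on $E_1=x/2+v$ gives
$$\mathbb P(Y\le1/x)=e^{-x}\int_0^\infty e^{-v-x^2/(4v)}dv=xe^{-x}K_1(x).$$
The derivative in $x$ is $-xe^{-x}\{K_0(x)+K_1(x)\}$. For the $x$ that defines $\kappa_\alpha$, we therefore have
$$\mu_\alpha(Y)=\int_x^\infty e^{-v}\{K_0(v)+K_1(v)\}\,dv=e^{-x}K_0(x).\qquad∎$$

**Lemma A.3.** *Let $\mathbb P_s$ be the law of independent data that change from $R$ to $Q$ after time $s$. Let $I$ be a set of consecutive candidates, and put $I^\circ=\{t:t\pm J\in I\}$. For every randomized set $\mathcal C$ and every $y>0$,*
$$\sum_{s\in I}\mathbb E_s|\mathcal C\cap I|\ \ge\ \sum_{t\in I^\circ}\big\{y\,\mathbb P_t(t\in\mathcal C)-\mathbb E(y-T_J)_+\big\}.$$

*Proof.* The left side is at least $\sum_{t\in I^\circ}\sum_{|s-t|\le J}\mathbb P_s(t\in\mathcal C)$. By a change of measure, the inner sum is at least $\mathbb E_t[T_J\mathbf 1(t\in\mathcal C)]$, with $T_J$ centred at $t$. Finally, $T_J\phi\ge y\phi-(y-T_J)_+$ for all $\phi\in[0,1]$. ∎

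The next lemma treats the training data as fixed. It holds along every sequence, and hence uniformly over training events on which its hypotheses hold uniformly.

**Lemma A.4.** *Let Assumption 2 hold with $4N\le\tau\le n-4N$. Run Algorithm 1 with any partition whose cells all contain training points, and with any $\gamma$ and $M$. Let $r,q$ be the true cell probabilities, and let $h_0=H(\hat r,\hat q)>0$. Suppose that*
$$\gamma\to0,\qquad H^2(\hat r,r)+H^2(\hat q,q)=O(\gamma h_0^2). \tag{5}$$
*Then $h\sim h_0$. If also $Mh^2\to\infty$ and $B\to\infty$, the following hold for large $n$, with constants depending only on $\alpha$.*

(a) $\mathbb E|\mathcal C^{\rm W}|\le(1+o(1))\,\ell_\alpha(\hat r,\hat q)+Cn\,(Be^{-Mh^2/8}+e^{-c'B})$.

(b) *Except with probability $Cne^{-Mh^2/16}+e^{-c'B}$, the set lies within $M/2$ of $\tau$ and has size at most $C/h^2$.*

(c) $\mathbb P(|\hat\tau-\tau|\ge j)\le2e^{-jh^2/4}$.

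*Proof.* **Step 1: drift of the score.** By convexity, $H^2(a,\hat r)$ and $H^2(b,\hat q)$ are at most $\gamma h_0^2$. Hence $h\sim h_0$, and $\ell_\alpha(a,b)\sim\ell_\alpha(\hat r,\hat q)$ by Lemma A.1(c). Moreover,
$$\epsilon:=\max\{H(r,a),H(q,b)\}=O(\sqrt\gamma\,h).$$
Write $q-b=2\sqrt b(\sqrt q-\sqrt b)+(\sqrt q-\sqrt b)^2$. Cauchy–Schwarz and the bound $a/b\le1/\gamma$ give, for large $n$,
$$\sum q\sqrt{a/b}=\sum\sqrt{ab}+\sum(q-b)\big(\sqrt{a/b}-1\big)\le1-\frac{h^2}2+2\epsilon h+\frac{\epsilon^2}{\sqrt\gamma}\le1-\frac{h^2}4 .$$
Together with the symmetric bound, this yields
$$\mathbb E_Q\,w^{1/2}\le e^{-h^2/4},\qquad\mathbb E_R\,w^{-1/2}\le e^{-h^2/4}. \tag{6}$$
Thus $(\Lambda_t/\Lambda_\tau)^{1/2}e^{|t-\tau|h^2/4}$ is a supermartingale in each direction from $\tau$. Ville's inequality gives (c).

**Step 2: calibration.** Let $P_j$ now denote the true law of the cell labels in a window whose change is after index $j$. The calibration windows are i.i.d. with law $P_0$. Let $S^J$ be the score with both sums stopped at $J\le M$.

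By (6) and the argument for (3), under $P_0$ the variable $h^2S$ is tight, and $h^2(S-S^J)\to0$ in probability when $Jh^2\to\infty$. Choose $A=A(\alpha)$ with $P_0(S>A/h^2)\le\alpha/2$. By Hoeffding's inequality, except with probability $e^{-c'B}$, at most $3\alpha B/4$ calibration scores exceed $A/h^2$. Every retained interior $t$ then has $S_t\le A/h^2$.

**Step 3: distant candidates.** Let $t<\tau$ be interior, and put $j=\min(\tau-t,M)$. Keep only the terms $\Lambda_{t+i}/\Lambda_t$ of $S_t$ with $j/2\le i\le j$. There are at least $j/2$ of them. Convexity of $x^{-1/2}$ and (6) give
$$\mathbb ES_t^{-1/2}\le(2/j)^{1/2}e^{-jh^2/8}.$$
The case $t>\tau$ is symmetric. By Markov's inequality,
$$\mathbb P(S_t\le A/h^2)\le Ce^{-jh^2/8}\qquad\text{when }j=\min(|t-\tau|,M)\ge h^{-2}. \tag{7}$$
Also by (6), except with probability $(B+1)e^{-Mh^2/4}$, we have $V_0>1>\max_{i\ge1}V_i$. All edge candidates are then rejected.

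So, outside an event of the probability stated in (b), every retained $t$ is within $M/2$ of $\tau$ and has $S_t\le A/h^2$. Any two retained points are then within $M$ of each other. Since $S_t=\sum_{|s-t|\le M}\Lambda_s/\Lambda_t$, each retained $t$ satisfies
$$\frac{\Lambda_t}{\sum_{s\in\mathcal C^{\rm W}}\Lambda_s}\ge\frac1{S_t}\ge\frac{h^2}A .$$
Summing over $t\in\mathcal C^{\rm W}$ proves (b).

The same bounds handle part of (a). When $Jh^2\to\infty$, the edge candidates and those with $|t-\tau|>J$ contribute at most $o(h^{-2})$ plus the remainder in (a).

**Step 4: nearby candidates.** Put $\varepsilon_1=2B^{-1/4}$ and $\varepsilon_2=\sqrt{2J}\,\epsilon$. Choose $J\le M$ with $Jh^2\to\infty$ so slowly that $Jh^2(\varepsilon_2+e^{-2\sqrt B})\to0$.

Let $\psi(s,\theta)=P_0(S>s)+\theta P_0(S=s)$. By (F1), except with probability $2e^{-2\sqrt B}$, we have $|p_t^{\rm W}-\psi(S_t,\theta)|\le\varepsilon_1$ for all interior $t$. Define
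$$\phi(z)=\mathbb P_\theta\{\psi(S(z),\theta)>\alpha-\varepsilon_1\}.$$
The interior candidates with $|t-\tau|\le J$ contribute at most $\sum_{|j|\le J}P_j\phi+o(h^{-2})$.

The test $\phi$ accepts the lowest scores, with total $P_0$-probability $1-\alpha+\varepsilon_1$. It vanishes when $S>A/h^2$.

Let $\tilde P_j$ be $P_j$ with $(r,q)$ replaced by $(a,b)$ on the $2J$ central coordinates only. Then $\mathrm{TV}(P_j,\tilde P_j)\le\varepsilon_2$, and $\sum_{|j|\le J}\tilde P_j$ has density $S^J\le S$ with respect to $\tilde P_0$. Therefore
$$\sum_{|j|\le J}P_j\phi\le\tilde P_0(S\phi)+(2J+1)\varepsilon_2\le P_0(S\phi)+\Big(\frac A{h^2}+2J+1\Big)\varepsilon_2=\mu_{\alpha-\varepsilon_1}(S)+o(h^{-2}),$$
where $S$ has its law under $P_0$.

The $P_0$-law of $S^J$ is within $\varepsilon_2$ in total variation of the law of $T_J$ for the pair $(a,b)$. By Step 2 and (3), $h^2S$ and $h^2T$ have the same subsequential weak limits. Continuity of $\mu$ gives $\mu_{\alpha-\varepsilon_1}(S)=\ell_\alpha(a,b)+o(h^{-2})$. Lemma A.1(a) completes the proof. ∎

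**Lemma A.5.** *Assume the conditions of Theorem 7. Let $\hat s$ be the histogram density of $n_1\asymp n$ draws from $Q$, minus that of $n_0\asymp n$ independent draws from $R$. Put $g=q-r$ and $v=1/n_0+1/n_1$. Uniformly over $\mathcal G(d,\delta,\eta)$, the following hold with probability $1-O(n^{-3})$.*

(a) $\|\hat s\|_2^2\le(1+o(1))(\|g\|_2^2+dv)$.

(b) *The two laws of $\hat s(X)$, for a fresh $X$ from $R$ or from $Q$, admit an interval partition $\Pi$ with*
$$4H_\Pi^2\ge\frac{(1-o(1))\,\delta^4}{\delta^2+dv}\qquad\text{and}\qquad\frac{nH_\Pi^2}{|\Pi|\log^2n}\to\infty .$$

*Proof.* The conditions imply $d=o(n^2)$ and $n\delta^2/\log n\to\infty$. The inner product $\langle\hat s,g\rangle$ is a difference of two sample means of $g$. Bernstein's inequality gives
$$|\langle\hat s-g,g\rangle|\le C\Big(\|g\|_2\sqrt{\frac{\log n}n}+\frac{\log n}n\Big)=o(\|g\|_2^2).$$

Next, $Z=\|\hat s-g\|_2$ satisfies $\mathbb EZ^2\le dv$. It is the supremum of $\langle\hat s-g,f\rangle$ over cellwise constant $f$ with $\|f\|_2\le1$, and such $f$ satisfy $|f|\le\sqrt d$. Apply (F3) with $V\le2v$, $u=O(\sqrt d/n)$ and $x=3\log n$. This gives $Z\le(1+o(1))\sqrt{dv}+o(\delta)$. Expanding $\|\hat s\|_2^2$ proves (a).

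For (b), consider the grid consisting of $0$ and the points $\pm\varepsilon\|\hat s\|_2(1+\varepsilon)^i$, $i\ge0$. Since $\|\hat s\|_\infty\le\sqrt d\,\|\hat s\|_2$, only $O(\varepsilon^{-1}\log(n/\varepsilon))$ points are needed to cover the range of $\hat s$.

For $x$ between adjacent grid points $z<z'$, let $\pi_u(x)=z'$ if $(x-z)/(z'-z)>u$, and $\pi_u(x)=z$ otherwise. The map $\pi_u$ is monotone, and
$$\int_0^1\pi_u(x)\,du=x,\qquad|\pi_u(x)-x|\le\varepsilon(|x|+\|\hat s\|_2).$$
So for some $u$, the function $f=\pi_u\circ\hat s$ satisfies $\langle f,g\rangle\ge\langle\hat s,g\rangle$ and $\|f\|_2\le(1+2\varepsilon)\|\hat s\|_2$.

Let $\Pi$ consist of the level sets of $\pi_u$, with the extreme ones extended to half-lines. Write $R_I,Q_I$ for their probabilities and $f_I$ for the corresponding values of $f$. By Cauchy–Schwarz,
$$\langle f,g\rangle=\sum_If_I(Q_I-R_I)\le H_\Pi\Big\{\sum_If_I^2\big(\sqrt{Q_I}+\sqrt{R_I}\big)^2\Big\}^{1/2}\le2\sqrt{1+\eta}\,H_\Pi\|f\|_2 .$$
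Let $\varepsilon\to0$. The first claim in (b) follows from (a), because $x^2/(x+dv)$ increases in $x$. The second follows from $D_n=o(n/\log^3n)$, provided $\varepsilon\to0$ slowly enough. ∎

**Proof of Theorem 1.**

*Part 1.* Let $t=\tau+j$ with $0\le j\le\varepsilon\sqrt n$. Apply Fact 2.1 conditionally on the opposite side of $t$. All the right $p$-values are i.i.d. uniform, and so are the first $\tau$ left ones. Replacing the other $j$ left $p$-values by fresh uniforms changes $W_t^{(0)}$ by at most $j/\sqrt t=O(\varepsilon)$.

The CDFs $F_t$ converge uniformly to the continuous Kolmogorov CDF. So for small fixed $\varepsilon$ and large $n$, each such $t$ is rejected with probability at most $(1+\alpha)/2$. Summing over $j$ proves the claim.

*Part 2.* Let $t=\tau+j>\tau$. The other case follows by reversing time. After reflecting the data if necessary, there is an $x$ with $\epsilon=Q(x)-R(x)>0$. Put $u=Q(x)-c\epsilon/2$.

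For $i>\tau$ and large $n$, the empirical CDF $\hat F_i$ of $X_1,\dots,X_i$ has $\mathbb E\hat F_i(x)\le Q(x)-3c\epsilon/4$. Hence, except with probability $Ce^{-c'n}$, we have $\hat F_i(x)\le u$ for all $i>\tau$. On that event, $X_i\le x$ implies $p_i\le u$, so
$$\sqrt t\,W_t^{(0)}\ge\sum_{i\le\tau}\{\mathbf 1(p_i\le u)-u\}+\sum_{\tau<i\le t}\{\mathbf 1(X_i\le x)-Q(x)\}+\frac{jc\epsilon}2 .$$
The $t$ summands are independent, bounded and centred. By Hoeffding's inequality, $W_t^{(0)}\ge jc\epsilon/(4\sqrt n)$ except with probability $Ce^{-c'j^2/n}$. Then (F1) gives
$$\mathbb P\big(p_t^{\rm MCP}>4e^{-c'j^2/n}\big)\le Ce^{-c'j^2/n}.$$
Summing over $j$ gives the bound on the expected size.

With probability $1-O(n^{-2})$, every $t$ with $|t-\tau|\ge C\sqrt{n\log n}$ has $p_t^{\rm MCP}\le n^{-2}$, while $p_\tau^{\rm MCP}>n^{-2}$ by validity. The Borel–Cantelli lemma finishes this part.

*Part 3.* Let $G$ be the CDF of $R(X)$ for $X\sim Q$. It is continuous, and $G\circ R=Q$. So $D(u)=G(u)-u$ is continuous, nonzero, and vanishes at $0$ and $1$.

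Fix $s$ with $s\|D\|_\infty\ge2+K/\sqrt c$, and put $t_0=\tau+\lfloor s\sqrt\tau\rfloor$. Let $p_i$ be the left $p$-values for $t_0$, and set
$$\beta_n(u)=\tau^{-1/2}\sum_{i\le\tau}\{\mathbf 1(p_i\le u)-u\}.$$
Consider the event
$$\mathcal A_n=\{\|\beta_n+sD\|_\infty<1/4\}\cap\{W_{t_0}^{(1)}<1/4\}.$$
Its two parts are independent. By Donsker's theorem and the full support of the Brownian bridge, $\liminf\mathbb P(\mathcal A_n)>0$.

Uniformly over $\tau<i\le t_0$, we have $|p_i-R(X_i)|\le\|\hat F_i-R\|_\infty=o_P(1)$. The empirical CDF of these $p_i$ therefore tends uniformly to $G$, and
$$W_{t_0}^{(0)}=\|\beta_n+sD\|_\infty+o_P(1).$$
The Kolmogorov median exceeds $1/2$. So $p_{t_0}^{\rm MCP}=1$ on $\mathcal A_n$, outside an event of vanishing probability.

Other candidates may use fresh tie-breakers. For $i\le\tau$, this moves $p_i$ by at most $1/i$. Hence the count at any $u$ changes by at most
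$$\max_{u'\in\{0,1/n,\dots,1\}}\#\{i\le\tau:|p_i-u'|\le2/i\}.$$
Each count here is a sum of independent indicators with total mean $O(\log n)$. By Bernstein's inequality, the maximum is $O_P(\log n)$. Thus, uniformly over $|t-\tau|\le K\sqrt n$,
$$W_t^{(0)}\ge\|\beta_n\|_\infty-K/\sqrt c-o_P(1).$$
On $\mathcal A_n$ this is at least $7/4-o_P(1)$. By (F1), outside an event of vanishing probability, all these candidates then have $p_t^{\rm MCP}<1$. None of them is a maximizer. ∎

**Proof of Proposition 3.** Part 1 is Lemma A.1(a). Part 2 follows from Lemma A.2 with $\sigma=H$ and the continuity of $\mu$.

For part 3, choose $J=o(|I|)$ with $JH^2\to\infty$, and take $y=F_{T_J}^{-1}(1-\alpha)$ in Lemma A.3. Each term on the right is at least
$$y(1-\alpha)-\mathbb E(y-T_J)_+=\mu_\alpha(T_J).$$
Now apply (4). ∎

**Proof of Theorem 4.**

*Coverage.* Suppose that $\mathcal H_{0,t}$ holds. If $t$ is interior, permuting the $B+1$ windows moves observations only within each segment, and fixes the training data. So the windows are exchangeable given the training data, and $p_t^{\rm W}$ is a valid conformal $p$-value.

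If $t$ is an edge candidate, then $(3N,n-3N]$ lies in one segment. So $V_0,\dots,V_B$ are conditionally exchangeable, and $p_t^{\rm W}$ is again valid.

*Size.* By (F2), with probability at least $1-n^{-3}$, every interval partition $\Pi'$ satisfies
$$H^2(\hat R_{\Pi'},R_{\Pi'})+H^2(\hat Q_{\Pi'},Q_{\Pi'})\le C|\Pi'|\,\frac{\log n}N. \tag{8}$$
Work on this event. Put $\lambda=(\log n)^2/N$, and write $\hat H(\Pi')$ and $\hat\ell(\Pi')$ for $H$ and $\ell_\alpha$ evaluated at $(\hat R_{\Pi'},\hat Q_{\Pi'})$. By (1), (8) and Lemma A.1(c),
$$\hat H(\Pi)\sim H_\Pi,\qquad\hat\ell(\Pi)\sim\ell_\alpha(R_\Pi,Q_\Pi).$$

The common refinement $\Pi^*$ of $\hat\Pi$ and $\Pi$ has at most $|\hat\Pi|+|\Pi|$ cells. Optimality of $\hat\Pi$, condition (1) and the inequality $\hat H(\Pi^*)\ge\hat H(\Pi)$ give
$$0\le\hat H^2(\Pi^*)-\hat H^2(\hat\Pi)\le\lambda|\Pi|=o\big(\hat H^2(\Pi^*)\big).$$
Hence $h_0=\hat H(\hat\Pi)\ge(1-o(1))H_\Pi$. By Lemma A.1(d) and (b),
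$$\hat\ell(\hat\Pi)\sim\hat\ell(\Pi^*)\le\hat\ell(\Pi)\sim\ell_\alpha(R_\Pi,Q_\Pi).$$

Comparison with the one-cell partition gives $\lambda(|\hat\Pi|-1)\le h_0^2$. Since $|\hat\Pi|\ge2$, we get $|\hat\Pi|\le2h_0^2/\lambda$. Inserting this in (8) yields (5) with $\gamma=1/\log n$.

Finally, $Mh^2\ge64\log n$, and (1) gives $B/\log n\to\infty$. So the remainder terms in Lemma A.4 are $O(n^{-3})$, and all three claims follow. The failure of (8) adds at most $n^{-2}$ to the expected size. ∎

**Proof of Corollary 5.** For part 1, apply Theorem 4 with a fixed two-cell partition that separates $R$ from $Q$, and use the Borel–Cantelli lemma.

For part 2, put $\pi=dQ/d(R+Q)$ and $\zeta=\sqrt\pi-\sqrt{1-\pi}$, so that $H^2=\int\zeta^2\,d(R+Q)$. Cut the range of $\zeta$ at the points $\pm\varepsilon H(1+\varepsilon)^i$, $i\ge0$. On the $K$ monotone pieces, this produces an interval partition $\Pi$ with $O(K\varepsilon^{-1}\log(n/\varepsilon))$ cells.

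Coarsening replaces $\pi$ by its average over each cell, so the coarsened $\zeta$ stays in the same bin. Hence
$$H^2\le(1+\varepsilon)^2H_\Pi^2+2\varepsilon^2H^2 .$$
If $\varepsilon\to0$ slowly, then $H_\Pi\sim H$ and (1) holds. Apply Theorem 4 and Lemma A.1(d). ∎

**Proof of Theorem 6.**

*Lower bounds.* The Bernoulli laws with means $1/2$ and $1/2+\Delta$ have $H\sim\Delta$. If $n\Delta^2\to\infty$, Proposition 3 gives $\mathsf S_n\ge(1-o(1))\kappa_\alpha/\Delta^2$.

If $n\Delta^2=O(1)$, use $\mathbb P_\tau(t\in\mathcal C)\ge1-\alpha-\sqrt{|t-\tau|}\,H$. This exceeds $(1-\alpha)/2$ for a number of candidates proportional to $n$.

*Two-cell pairs.* If $x,y\in[0,1]$ and $|x-y|=D$, then
$$(\sqrt x-\sqrt y)^2\ge\frac{D^2}{4(x+D)}. \tag{9}$$
We claim that two-cell pairs with gap $D\ge(1-o(1))\Delta$ satisfy
$$\ell_\alpha\le(1+o(1))\,\kappa_\alpha/\Delta^2. \tag{10}$$
Pass to a subsequence. If $H/\Delta\to\infty$, use Proposition 3(1). Otherwise $D\le H=O(\Delta)$. Then (9), applied to both cells, keeps all cell probabilities away from zero. Proposition 3(2) gives $\ell_\alpha\sim\kappa_\alpha/H^2\le\kappa_\alpha/D^2$, which proves (10).

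Theorem 4 and (10) give the statement about Algorithm 1.

*Upper bound in the full range.* Put $m=n\Delta^2$ and $N=\lfloor cn/4\rfloor$. In Step 1, use the two half-lines determined by a maximizer of $|\hat R-\hat Q|$. In Step 2, take $\gamma=m^{-1/4}$ and $M=\lceil\sqrt m/\Delta^2\rceil$. The coverage proof is unchanged.

By (F1), except with probability $4e^{-c'\sqrt m}$, both training CDFs are within $\gamma\Delta$ of the truth. The empirical gap is then $D\ge(1-2\gamma)\Delta$. A true cell probability $x'$ is within $2\gamma D$ of its estimate $x$, so
$$(\sqrt x-\sqrt{x'})^2\le\min\Big\{2\gamma D,\frac{4\gamma^2D^2}x\Big\}\le\frac{4\gamma D^2}{x+D}.$$
Together with (9), this gives (5).

Also $Mh^2\ge(1-o(1))\sqrt m$ and $B\asymp\sqrt m$. Lemma A.4(a) and (10) bound the expected size by
$$(1+o(1))\frac{\kappa_\alpha}{\Delta^2}+Cn\sqrt m\,e^{-c'\sqrt m}=(1+o(1))\frac{\kappa_\alpha}{\Delta^2}.\qquad∎$$

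**Proof of Theorem 7.** Fix $0<\beta<\min(\alpha,c/4)$. We let $n\to\infty$ and then $\beta\to0$.

*Upper bound.* Put $L=\lfloor\beta n\rfloor$. Each run of Algorithm 1 below uses $N=\lfloor L/8\rfloor$.

First learn $\hat s$ from the first and last $L$ observations. Run Algorithm 1 at level $\beta$ on the scores $\hat s(X_i)$ of the remaining observations. Give the candidates outside that stretch the edge $p$-value, and call the resulting set $\mathcal C'$. By Lemma A.5 and Theorem 4(2), with probability $1-O(n^{-3})$, $\mathcal C'$ lies within $\rho=O(D_n\log n)=o(n)$ of $\tau$.

Next cut the time axis into blocks of length $L$, with a uniformly random offset. For a block $K$, let $K^+$ be its union with its two neighbours. Learn $\hat s$ from all observations to the left and right of $K^+$. Run Algorithm 1 at level $\alpha-\beta$ on the scores in $K^+$, and call the output $\mathcal C_K$. If $K^+$ reaches an end of the sample, put $\mathcal C_K=K$. Report
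$$\mathcal C=\mathcal C'\cap\bigcup_K(\mathcal C_K\cap K).$$
The coverage proof of Theorem 4 applies to each run, conditionally on the data used to learn its $\hat s$. A union bound shows that $\mathcal C$ is a distribution-free confidence set.

The expected number of blocks meeting $[\tau-\rho,\tau+\rho]$ is $1+o(1)$. For each such block, $\tau$ lies in $K^+$ at distance at least $4N$ from its ends. The two samples used to learn $\hat s$ therefore come from $R$ and from $Q$, and $v\le(1+O(\beta))/\nu$.

Likelihood ratios in $\mathcal G$ tend to one uniformly, and this persists under coarsening. So Lemma A.5(b), Theorem 4(1) and Proposition 3(2) give
$$\mathbb E|\mathcal C|\le(1+O(\beta)+o(1))\,4\kappa_{\alpha-\beta}D_n .$$

*Lower bound.* **Step 1: the prior.** Let $m$ be an integer with $m/D_n\to\infty$ sufficiently slowly; in particular $m=o(n)$. Put
$$n_0=\lceil cn\rceil,\qquad I=\{n_0,\dots,n_0+m\},\qquad n_1=n-n_0-m .$$
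Call the first $n_0$ and last $n_1$ observations the outer data. Define
$$v=\frac1{n_0}+\frac1{n_1}\sim\frac1\nu,\qquad\delta_1=(1+\beta)\delta,\qquad\lambda=\frac{dv}{\delta_1^2},\qquad\sigma^2=\frac{\delta_1^2}{4(1+\lambda)} .$$
Give the cell probabilities of $R$ and $Q$ independent symmetric Dirichlet priors, with total masses $\lambda n_0$ and $\lambda n_1$.

Each density is then a vector of i.i.d. mean-one Gamma variables divided by its average. The two shape parameters are $vn_0/\delta_1^2$ and $vn_1/\delta_1^2$. Both have order $\delta^{-2}$, and the two variances sum to $\delta_1^2$. The standardized fourth moments are bounded, and the averages are $1+O_P(\delta/\sqrt d)$. Since $d\to\infty$, Chebyshev's inequality gives
$$\|q-r\|_2^2=(1+o_P(1))\,\delta_1^2 .$$
Chernoff's bound gives $\|r-1\|_\infty\le\eta$ and $\|q-1\|_\infty\le\eta$, except with probability $Cde^{-c'\log^2n}$. Thus the prior probability of $\mathcal G$ tends to one. Since $r,q\le d\le n^2$, we also have $\mathbb E\|r-1\|_\infty+\mathbb E\|q-1\|_\infty\to0$.

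**Step 2: the posterior means.** The law of the outer data is the same for all $\tau\in I$. If $\hat r,\hat q$ denote their histogram densities, the posterior mean densities are
$$\bar r=\frac{\lambda+\hat r}{1+\lambda},\qquad\bar q=\frac{\lambda+\hat q}{1+\lambda}.$$
By Step 1 and conditional Jensen, both tend uniformly to $1$ in probability. Moreover $\bar q-\bar r=\hat s/(1+\lambda)$. Lemma A.5(a) therefore gives
$$H^2(\bar r,\bar q)\le(1+o_P(1))\,\frac{\delta_1^2+dv}{4(1+\lambda)^2}=(1+o_P(1))\,\sigma^2. \tag{11}$$

**Step 3: reduction to known laws.** Given the outer data, the cell labels of the remaining pre-change observations form a Pólya sequence. Its initial mass is $A=(1+\lambda)n_0$, and its initial proportions are $\bar r/d$.

By the beta-binomial variance formula, the predictive law after $i$ draws has expected $\chi^2$-divergence from the initial one equal to
$$\frac{(d-1)\,i}{(A+i)(A+1)}\le\frac{di}{A^2}.$$
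By the chain rule, the Kullback–Leibler divergence of the sequence from i.i.d. sampling with density $\bar r$ is at most $dm^2/A^2$. We have $A\asymp n\delta^2D_n$ and $d\le n\delta^4D_n$. Hence
$$\frac{dm^2}{A^2}=O\Big(\frac{m^2}{D_n^2}\cdot\frac{D_n}n\Big).$$
The post-change observations are conditionally independent of these and satisfy the same bound.

Let $\tilde{\mathbb P}_s$ be the law with the same outer data, in which the other observations are conditionally independent and change from $\bar r$ to $\bar q$ after time $s$. By Pinsker's inequality, $\tilde{\mathbb P}_s$ is within $o(D_n/m)$ of the prior mixture in total variation, provided $m/D_n$ grows slowly enough. In particular, every distribution-free set has $\tilde{\mathbb P}_t(t\in\mathcal C)\ge1-\alpha-o(1)$, uniformly in $t\in I$.

**Step 4: conclusion.** Choose $J=o(m)$ with $J\sigma^2\to\infty$, and let $y_\alpha=F_Y^{-1}(1-\alpha)$. Apply Lemma A.3 conditionally on the outer data, with $y=y_\alpha/\sigma^2$, and take expectations.

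By (11), Lemma A.2 along subsequences, and bounded convergence,
$$\limsup\,\mathbb E(y_\alpha-\sigma^2T_J)_+\le\mathbb E(y_\alpha-Y)_+ .$$
Since $y_\alpha(1-\alpha)-\mathbb E(y_\alpha-Y)_+=\kappa_\alpha$, we obtain
$$\frac1{|I|}\sum_{s\in I}\tilde{\mathbb E}_s|\mathcal C\cap I|\ge\frac{\kappa_\alpha-o(1)}{\sigma^2}.$$

Finally, $|\mathcal C\cap I|\le m+1$. So returning to the prior mixture and discarding the prior mass outside $\mathcal G$ costs only $o(D_n)$, when $m/D_n$ grows slowly enough. As $\sigma^{-2}\ge(4-o(1))(1+\beta)^{-4}D_n$, the theorem follows. ∎
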